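# An Entropy Bound for Conditional Quantiles in Every $L_q$ under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

Suppose that $Y=\eta(X)$, where $\eta$ is an unobserved random function, independent of $X$, drawn from a known class of $[0,1]$-valued functions. The laws of $\eta$ and $X$ are arbitrary, and no conditional density is assumed. The conditional quantile $\xi(p\mid x)$ is estimated from $n$ copies of $(X,Y)$, with error measured in $L_q$ over $p$ and the law of $X$, $1\le q<\infty$. If the class has fat-shattering dimension $O(\varepsilon^{-b})$, one estimator attains the rate $n^{-1/(2+b)}+n^{-1/(4q)}$ for every $q$. For each $b$ there is a class on which this rate is minimax. When $b\ge4q-2$ it is the rate of mean regression, and it is minimax for every convex class that contains the constants and has dimension of exact order $\varepsilon^{-b}$. For the linear random coefficient model on a simplex of dimension $d$, $\log n\le d\le n$, the minimax rate is $(d/n)^{1/(4q)}$. All rates hold up to logarithmic factors and refer to the least favorable law of $X$.

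## 1. INTRODUCTION

Given independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair $(X,Y)$, write $G$ for the law of $X$, $F(y\mid x)$ for the conditional distribution function of $Y$, and
$$\xi(p\mid x)=\inf\{y:F(y\mid x)\ge p\},\qquad 0<p<1.\tag{1.1}$$
Much of the work on (1.1) asks how little need be assumed for a conditional quantile to be estimable as fast as a conditional mean. Bhattacharya and Gangopadhyay [5] and Mehra, Rao, and Upadrasta [14] obtained the rate $n^{-2/5}$. Chaudhuri [9] treated quantile surfaces of any given smoothness. Xiang [20] reached $n^{-m/(2m+1)}$ with $m$ derivatives of $F(y\mid x)$ in $x$, two derivatives in $y$, and a positive density at the quantile. Under those conditions the quantile curve may itself have only two derivatives, so its own smoothness does not determine the rate.

This suggests placing no condition on the quantiles, or on $F$, and restricting only the individuals whose percentiles are being described. Let
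$$Y=\eta(X),\qquad \eta\in\mathcal H,\qquad \eta\text{ independent of }X,\tag{1.2}$$
where $\eta$ is the response function of a randomly chosen individual and $\mathcal H$ is a known class. Each individual is observed once. This is the nonseparable model without monotonicity of Hoderlein and Mammen [11]. For affine $\eta$ it is the random coefficient model of Beran and Hall [4].

The quantile curves in (1.2) can be far more complex than the members of $\mathcal H$. For example, let $\gamma$ be any function on $[0,1]$ with Lipschitz constant $1/2$, let $U$ be uniform on $[0,1]$, and let $S$ be an independent random sign. The random line $\eta(x)=\gamma(U)+S(x-U)$ has median $\gamma(x)$ at every $x\in[0,1]$. The conditional law in (1.2) may also have atoms and gaps, and near a gap a small error in $F$ produces a large error in $\xi$.

We measure the error by
$$r_q(\hat\xi)=\left\{E\int\!\!\int_0^1|\hat\xi(p\mid x)-\xi(p\mid x)|^q\,dp\,G(dx)\right\}^{1/q}.\tag{1.3}$$
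The inner integral is the $q$th power of the Wasserstein distance $W_q$ between the conditional laws, and $r_2^2$ is the integrated mean squared error.

Without covariates, the worst-case rate of the sample quantile function on a bounded interval is $n^{-1/(2q)}$; see Bobkov and Ledoux [7]. With $d$ covariates and $q=1$, Bénézet, Cheng, and Jaimungal [3] obtained $n^{-1/(d+2)}$ for conditional laws that are Lipschitz in $x$. Minimax rates under regularity conditions on the conditional law are given in [15, 16, 18]. Chai, Fan, and Gu [8] fit a neural generator and derive quantile bounds when the conditional density is bounded below. To our knowledge, no earlier work relates the best attainable value of (1.3) in model (1.2) to the complexity of a general class $\mathcal H$.

We show that (1.3) can be made as small as the larger of the mean regression rate for $\mathcal H$ and $n^{-1/(4q)}$, up to logarithms, and that in general neither term can be improved. The main difficulty is the case $q>1$. There the inequality $r_q^q\le r_1$ gives only the $q$th root of the mean regression rate.

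The estimator rests on the following observation. Moving every individual by at most $w$ changes $F(y\mid x)$ by at most the mass within distance $w$ of $y$. Where this mass is small, $\mathcal H$ may therefore be replaced by a coarse net. Where it is large, the quantiles are insensitive to the change. We estimate the local masses first and then pool the values of $y$ at which they lie below a common threshold.

The theorems are stated and discussed in Section 2. Section 3 constructs the estimator and contains the proofs.

## 2. MAIN RESULTS

Let $\mathcal H$ be a class of measurable functions from a measurable space $\mathcal X$ into $[0,1]$. For measurability, assume that $\mathcal H$ has a countable subset that is dense under pointwise convergence, and that the random function in (1.2) is jointly measurable. We take $F(\cdot\mid x)$ to be the distribution function of $\eta(x)$. Throughout, $n\ge3$ and estimators may be randomized.

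Let $R_{n,q}(\mathcal H)=\inf_{\hat\xi}\sup r_q(\hat\xi)$, the supremum being over all laws of $\eta$ and all $G$. Let $R^+_{n,q}(\mathcal H)$ be the same quantity when the laws are restricted by
$$F(y'\mid x)-F(y\mid x)\ge c_0(y'-y),\qquad 0\le y\le y'\le1,\quad x\in\mathcal X,\tag{2.1}$$
for a fixed $c_0\in(0,1/2]$. This is a global form of the positive density condition in [20]. It is assumed only where it is mentioned.

Let $H_n(w)$ be the logarithm of the largest number of members of $\mathcal H$ that are pairwise more than $w$ apart in the maximum norm over some $n+1$ points of $\mathcal X$. Put
$$\rho(w)=n^{-1/2}\int_0^1\{1+H_n(\max(u,w))\}^{1/2}\,du.\tag{2.2}$$
For distribution functions $F,\hat F$ and $s>0$, define
$$L_s(\hat F,F)=\int\operatorname{dist}\big(F(y),\,[\hat F(y-s),\hat F(y+s)]\big)^2\,dy.\tag{2.3}$$
This is the squared vertical error that remains when a horizontal error $s$ is allowed.

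**Theorem 2.1.** *There are an absolute constant $C_1\ge1$ and an estimator $\hat F(\cdot\mid x)$, which for each $x$ is the distribution function of a law on $[0,1]$, with the following property. For all laws of $\eta$ and $X$ in (1.2) and all $w\in[1/n,1]$,*
$$E\int L_{s}\big(\hat F(\cdot\mid x),F(\cdot\mid x)\big)\,G(dx)\le C_1(\log n)^4\rho(w),\qquad s=C_1w(\log n)^2.\tag{2.4}$$

Let $\hat\xi(\cdot\mid x)$ be the quantile function of $\hat F(\cdot\mid x)$. The estimated quantile curves do not cross, and their construction does not involve $q$ or $G$.

The fat-shattering dimension $V(\varepsilon)$ of $\mathcal H$ is the largest $D$ for which there are points $x_1,\ldots,x_D$ and numbers $s_1,\ldots,s_D$ such that, for each $\tau\in\{-1,1\}^D$, some $h\in\mathcal H$ satisfies $\tau_i(h(x_i)-s_i)\ge\varepsilon$ for all $i$. For constants $A,a,b>0$, consider the conditions
$$V(\varepsilon)\le A\varepsilon^{-b},\qquad0<\varepsilon\le1,\tag{2.5}$$
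and
$$\mathcal H\text{ is convex, contains the constants in }[0,1],\text{ and }V(\varepsilon)\ge a\varepsilon^{-b}\text{ for small }\varepsilon.\tag{2.6}$$

**Theorem 2.2.** *Assume (2.5). For every $q\in[1,\infty)$, uniformly in the laws of $\eta$ and $X$,*
$$r_q(\hat\xi)\le C(\log n)^4\big(n^{-1/(2+b)}+n^{-1/(4q)}\big).\tag{2.7}$$
*If (2.1) holds and $q\le2$, the same estimator satisfies*
$$r_q(\hat\xi)\le C(\log n)^3\big(n^{-1/(2+b)}+n^{-1/4}\big).\tag{2.8}$$
*Here $C$ depends only on $A,b,q$ and, in (2.8), on $c_0$. Conversely, under (2.5) and (2.6) there is $c>0$ such that, for all $q\ge1$ and all large $n$,*
$$R_{n,q}(\mathcal H)\ge R^+_{n,q}(\mathcal H)\ge c(\log n)^{-2/b}\,n^{-1/(2+b)}.\tag{2.9}$$

*Remark 2.1.* The rate $n^{-1/(2+b)}$ is that of estimating a single member of such a class in additive Gaussian noise [21]. Under (2.5) and (2.6), it is thus also the minimax rate, up to logarithms, for the whole quantile function of an arbitrary population whenever $b\ge4q-2$. Under (2.1) and for $q\le2$, it is enough that $b\ge2$.

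The second terms in (2.7) and (2.8) are needed even for affine functions. Let $\mathcal A_d$ be the class of affine maps from $\{x\in[0,1]^d:\sum x_l\le1\}$ into $[0,1]$.

**Theorem 2.3.** *For $2\le d\le n$ and $1\le q<\infty$,*
$$c(\log n)^{-3/2}\Big(\frac dn\Big)^{\frac1{4q}+\frac1{d-1}}\le R_{n,q}(\mathcal A_d)\le C(\log n)^2\Big(\frac dn\Big)^{\frac1{4q}},\tag{2.10}$$
*with absolute constants $c,C>0$. For $q\le2$, the same bounds hold for $R^+_{n,q}(\mathcal A_d)$ with $1/4$ in place of $1/(4q)$ and with $C$ depending on $c_0$.*

*Remark 2.2.* If $d\ge\log n$, then $(d/n)^{1/(d-1)}\ge e^{-2}$, so the bounds agree up to logarithms. The minimax mean squared error is then $(d/n)^{1/4}$ in general and $(d/n)^{1/2}$ under (2.1). For the conditional mean in the same model it is of order $d/n$.

**Corollary 2.1.** *The following statements hold for every $q\in[1,\infty)$, up to powers of $\log n$.*

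*(i) Let $b>0$. On the set of nonnegative sequences $x$ with $\sum x_l\le1$, let $\mathcal H$ consist of all $[0,1]$-valued functions $\beta_0+\sum_{l\ge1}\beta_lx_l$ with $|\beta_l|\le l^{-1/b}$ for $l\ge1$. Then $V(\varepsilon)\asymp\varepsilon^{-b}$ as $\varepsilon\to0$, and $R_{n,q}(\mathcal H)$ is of order $n^{-1/(2+b)}+n^{-1/(4q)}$.*

*(ii) Let $d\ge2$, $m>0$ and $L\ge1$ be fixed, and let $\mathcal H$ consist of the functions from $[0,1]^d$ into $[0,1]$ whose Hölder norm of order $m$ is at most $L$. Then $R_{n,q}(\mathcal H)$ lies between*
$$n^{-\frac m{2m+d}}+n^{-\frac1{4q}-\frac1{d-1}}\qquad\text{and}\qquad n^{-\frac m{2m+d}}+n^{-\frac1{4q}}.$$
*In particular, it is of order $n^{-m/(2m+d)}$ when $d\ge(4q-2)m$.*

*Remark 2.3.* By part (i), the threshold $4q-2$ in Remark 2.1 cannot be lowered. For $m\ge1$, the Lipschitz rate of [3] and the inequality $r_q^q\le r_1$ give $n^{-1/(q(d+2))}$. Part (ii) improves on this by a power of $n$ whenever $m>1$ and $d\ge3$. It also shows that the minimax rate is not in general the sum of Stone's rate $n^{-m/(2m+d)}$ [17] and the one-sample rate $n^{-1/(2q)}$. A counterexample is $q=2$, $m=d=10$.

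*Remark 2.4.* Suppose that smoothness is imposed on $F(y\mid\cdot)$, as in [20], and that the density condition is dropped. Then $Y$ may be binary with an arbitrary $m$-smooth success probability. For two laws on $\{0,1\}$, $W_q^q$ is the absolute difference of their means, so no rate better than $n^{-m/(q(2m+d))}$ is possible. Model (1.2) avoids this $q$th root because the same individuals are present at every $x$.

*Remark 2.5.* We do not determine the exact exponent in part (ii) when $d<(4q-2)m$, nor the best powers of $\log n$. The lower bounds use discrete laws $G$. The estimator optimizes over mixtures on nets of $\mathcal H$, and we make no claim of computational efficiency.

## 3. PROOFS OF THE THEOREMS

Several devices below are borrowed. Selection by pairwise tests follows Birgé [6] and Baraud, Birgé, and Sart [2]. The rate $n^{-1/4}$ for a convex hull is familiar from Juditsky and Nemirovski [12]. The passage from fixed to random design is a permutation argument of the kind used in [10], and (2.9) is proved by the method of Yang and Barron [21].

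Until the end of the proof of Theorem 2.1, $C$ denotes an absolute constant. Put $N=n+1$ and $\Lambda=\lceil\log_2n\rceil+1$. Fix $x_1,\ldots,x_N$, let $\mu_i$ be the law of $\eta(x_i)$, and let $Y_i\sim\mu_i$ be independent. We write $\mu\phi=\int\phi\,d\mu$. All functions integrated in this way are regarded as functions on $[0,1]$.

Fix a dyadic $w\in[1/n,1]$. Greedy selection from the countable dense subset of $\mathcal H$ gives a $w$-separated set $\mathcal N\subset[0,1]^N$ of vectors $(h(x_i))_{i\le N}$, such that the vector of any $h\in\mathcal H$ is within $w$ of $\mathcal N$ in the maximum norm. The logarithm of the covering number of $\mathcal N$ at radius $u$ is at most $H_n(\max(u,w))$. With independent random signs $\sigma_i$, Dudley's entropy bound [13] gives
$$E\max_{v\in\mathcal N}\frac1N\sum_i\sigma_iv_i\le C\rho(w).\tag{3.1}$$
We shall also use the contraction inequality [13, Section 4.2]: if $T\subset\mathbb R^N$ is bounded and each $\psi_i$ has Lipschitz constant $\ell$, then
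$$E\sup_{t\in T}\sum_i\sigma_i\psi_i(t_i)\le\ell\,E\sup_{t\in T}\sum_i\sigma_it_i.\tag{3.2}$$

For a probability measure $\theta$ on $\mathcal N$, let $\theta_i$ be the law of the $i$th coordinate. Let $\theta^*$ be the law of the point of $\mathcal N$ nearest to $(\eta(x_i))_{i\le N}$. Then $\theta_i^*$ and $\mu_i$ can be coupled within distance $w$.

The first lemma estimates an array of means that are known only to lie near certain intervals.

**Lemma 3.1.** *Let $\mathcal I\subset\{1,\ldots,N\}$, and let $B_i$ be independent Bernoulli$(1/2)$ variables, independent of the $Y_i$. For $i\in\mathcal I$ let $\chi_{ik}$ be finitely many given measurable functions into $[0,1]$, at most eight of which are nonzero at any point. Let $\phi^-_{ik}\le\phi^+_{ik}$ be given functions with Lipschitz constant $1/\lambda$, and put $A_{ik}(\theta)=[\theta_i\phi^-_{ik},\theta_i\phi^+_{ik}]$. There is an estimator $\hat\theta$, based on $(B_i,B_iY_i)_{i\in\mathcal I}$, such that*
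$$E\frac\lambda N\sum_{i,k}\operatorname{dist}\big(A_{ik}(\hat\theta),A_{ik}(\theta^*)\big)^2\le C\rho(w)+\frac{8\lambda}N\sum_{i,k}\operatorname{dist}\big(\mu_i\chi_{ik},A_{ik}(\theta^*)\big)^2.\tag{3.3}$$
*Here the distance between two intervals is the length of the gap between them.*

*Proof.* Use the inner product $\langle f,g\rangle=N^{-1}\sum_{i,k}f_{ik}g_{ik}$. Put $m_{ik}=\mu_i\chi_{ik}$ and $\hat m_{ik}=2B_i\chi_{ik}(Y_i)$, so that $E\hat m=m$. If $A_{ik}(\theta)=[l,u]$ and $A_{ik}(\theta')=[l',u']$, let
$$g_{ik}(\theta,\theta')=(l-u')_+-(l'-u)_+$$
be the signed gap. Let $z_{ik}(\theta,\theta')$ be the midpoint of the gap, or zero if the intervals meet. The statistic
$$T(\theta,\theta')=\langle g(\theta,\theta'),\,z(\theta,\theta')-\hat m\rangle$$
is continuous and antisymmetric. Choose $\hat\theta$ to minimize $\sup_{\theta'}T(\theta,\theta')$.

Let $m^*_{ik}$ be the point of $A_{ik}(\theta^*)$ nearest to $m_{ik}$, and put
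$$\delta=\|m-m^*\|,\qquad Z=\sup_\theta\langle g(\theta,\theta^*),\hat m-m\rangle.$$
For the pair $(\theta,\theta^*)$ we have $g_{ik}(z_{ik}-m^*_{ik})\ge g_{ik}^2/2$. Hence
$$T(\theta,\theta^*)\ge\tfrac12\|g\|^2-\delta\|g\|-Z\ge\tfrac14\|g(\theta,\theta^*)\|^2-\delta^2-Z.$$
By antisymmetry, $\sup_{\theta'}T(\theta^*,\theta')\le\delta^2+Z$. Thus $T(\hat\theta,\theta^*)\le\delta^2+Z$, and so
$$\|g(\hat\theta,\theta^*)\|^2\le8(\delta^2+Z).$$

It remains to bound $EZ$. By symmetrization,
$$EZ\le2E\sup_\theta\frac1N\sum_{i\in\mathcal I}\sigma_i\sum_k2B_i\chi_{ik}(Y_i)\,g_{ik}(\theta,\theta^*).$$
Given the $B_i$ and $Y_i$, each inner sum has at most eight nonzero terms. The process therefore splits into sixteen sums of the form $N^{-1}\sum_i\sigma_i\psi_i(\theta_i\phi_i)$, where $\psi_i$ has Lipschitz constant $2$ and $\phi_i$ has Lipschitz constant $1/\lambda$. Remove the $\psi_i$ by (3.2). What remains is linear in $\theta$, so its supremum is attained at a point of $\mathcal N$. Removing the $\phi_i$ by (3.2) and using (3.1), we get $EZ\le C\rho(w)/\lambda$. ∎

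For $k\in\mathbb Z$, define
$$\Phi_k(y)=\min\{1,(k+1-y/w)_+\},\qquad F_{ik}=\mu_i\Phi_k.$$
Thus $\Phi_k$ falls linearly from $1$ to $0$ on $[kw,(k+1)w]$. On $[0,1]$ it equals $0$ for $k<0$ and $1$ for $k\ge1/w$.

The next lemma is the main step. It estimates $F_{ik}$ with a tolerance proportional to the local mass.

**Lemma 3.2.** *Let $B_i,B_i'$ be independent Bernoulli$(1/2)$ variables, independent of the $Y_i$, and let $\mathcal I=\{i:B_i=0\}$. From these variables and the $Y_i$ with $\max(B_i,B_i')=1$, one can compute $M_{ik}\ge0$ and $\tilde F_{ik}$, for $i\in\mathcal I$ and $0\le k<1/w$, such that*
$$M_{ik}\le3(F_{i,k+10}-F_{i,k-10})+d_{ik},\tag{3.4}$$
$$|\tilde F_{ik}-F_{ik}|\le9\Lambda M_{ik}+d'_{ik}.\tag{3.5}$$
*The remainders are nonnegative and satisfy*
$$E\frac wN\sum_{i\in\mathcal I,\,k}d_{ik}^2\le C\rho(w),\qquad E\frac wN\sum_{i\in\mathcal I,\,k}d_{ik}'^{\,2}\le C\Lambda^3\rho(w).\tag{3.6}$$

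*Proof. Step 1: the local masses.* Let
$$t_{k,j}(y)=\min\{1,(j+1-|y/w-k|)_+\}.$$
Apply Lemma 3.1 to all $N$ indices, with the variables $B_i$ and with
$$\chi_{ik}=t_{k,3},\qquad\phi^-_{ik}=t_{k,2},\qquad\phi^+_{ik}=t_{k,4},\qquad\lambda=w,\qquad-5\le k\le1/w+5.$$
If $|v-y|\le w$, then $t_{k,2}(v)\le t_{k,3}(y)\le t_{k,4}(v)$. By the coupling of $\theta^*_i$ and $\mu_i$, the last term of (3.3) vanishes. Denote the distances on the left of (3.3) by $e_{ik}$, and put $M_{ik}=\hat\theta_it_{k,4}\in[0,1]$. Then
$$\theta_i^*t_{k,2}\le M_{ik}+e_{ik},\qquad\hat\theta_it_{k,2}\le\theta^*_it_{k,4}+e_{ik},\qquad E\frac wN\sum_{i,k}e_{ik}^2\le C\rho(w).\tag{3.7}$$

We have $t_{k,4}\le t_{k-3,2}+t_{k,2}+t_{k+3,2}$. Moreover, for $|k'-k|\le3$,
$$\theta^*_it_{k',4}\le\mu_i\{y:|y/w-k|<9\}\le F_{i,k+10}-F_{i,k-10}.$$
The second inequality in (3.7) now gives (3.4) with $d_{ik}=e_{i,k-3}+e_{ik}+e_{i,k+3}$.

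For $|v-y|\le w$ we also have $|\Phi_k(y)-\Phi_k(v)|\le t_{k,2}(v)$. The first inequality in (3.7) therefore gives
$$|F_{ik}-\theta_i^*\Phi_k|\le M_{ik}+e_{ik}.\tag{3.8}$$

*Step 2: pooling.* Condition on $(B_i,B_iY_i)_{i\le N}$. The $Y_i$ with $i\in\mathcal I$ remain independent with laws $\mu_i$, while $M_{ik}$ and $e_{ik}$ are now fixed.

Fix a threshold $\gamma\in\{2^{-j}:0\le j<\Lambda\}$. For each $i\in\mathcal I$, list in increasing order the integers $k\in[0,1/w)$ with $M_{ik}\le\gamma$. Extend the list to length $1/w=2^S$ by appending copies of the index $1/w$, for which $\Phi_k\equiv1$.

For a dyadic block $J$ of positions in the $i$th list, let $\Phi_{iJ}$ be the average of the corresponding $\Phi_k$. Let $\bar e_{iJ}$ be the average of the corresponding $e_{ik}$, with appended entries counted as zero. If $J$ has left half $J'$ and right half $J''$, put
$$\chi_{iJ}=\Phi_{iJ''}-\Phi_{iJ'}.$$
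These functions have three properties.

- They take values in $[0,1]$, since $\Phi_k$ increases with $k$.
- They have Lipschitz constant $2/(|J|w)$, since different $\Phi_k$ decrease on nonoverlapping intervals.
- For a given $i$ and block length, at most one is nonzero at any $y$. Indeed, $\chi_{iJ}(y)\ne0$ requires $k_1<y/w<k_2+1$, where $k_1$ and $k_2$ are the first and last entries of $J$.

We thus have one family for each block length $2,4,\ldots,2^S$. Add a further family, consisting for each $i$ of the average $\Phi_{iJ}$ over the whole list; its Lipschitz constant is also at most $2/(|J|w)$. There are $S+1\le\Lambda$ families in all.

Apply Lemma 3.1 separately to each family, using the variables $B_i'$ and taking $\phi^\pm=\chi\pm2\gamma$ and $\lambda=|J|w/2$. By (3.8), a member $\chi$ associated with $(i,J)$ satisfies
$$|\mu_i\chi-\theta^*_i\chi|\le2\gamma+2\bar e_{iJ}.$$
By Jensen's inequality, the last term of (3.3) is at most $CwN^{-1}\sum_{i,k}e_{ik}^2$. Taking expectations also over Step 1, we obtain for each family
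$$|\hat\theta_i\chi-\theta_i^*\chi|\le4\gamma+g_{iJ},\qquad E\frac wN\sum_{i\in\mathcal I,\,J}|J|\,g_{iJ}^2\le C\rho(w),\tag{3.9}$$
where $g_{iJ}\ge0$ are the gap lengths and $\hat\theta$ depends on the family and on $\gamma$.

*Step 3: reconstruction.* We have $\Phi_{iJ'}=\Phi_{iJ}-\chi_{iJ}/2$ and $\Phi_{iJ''}=\Phi_{iJ}+\chi_{iJ}/2$. Each $\Phi_k$ in the list is therefore a linear combination of one member from each family, with coefficients of modulus at most one.

Given $(i,k)$, use the smallest threshold $\gamma\ge M_{ik}$, so that $\gamma\le2M_{ik}+1/n$. Let $\tilde F_{ik}$ be the corresponding combination of the estimates $\hat\theta_i\chi$. By (3.8) and (3.9), inequality (3.5) holds with
$$d'_{ik}=e_{ik}+\frac{4\Lambda}n+\sum g_{iJ}.$$
The sum has one term from each family, namely that of the block containing the position of $k$.

By the Cauchy–Schwarz inequality, $(\sum g_{iJ})^2\le\Lambda\sum g_{iJ}^2$. Each $g_{iJ}$ occurs for at most $|J|$ values of $k$, and there are at most $\Lambda^2$ pairs of a threshold and a family. Since $\rho(w)\ge n^{-1/2}$, (3.6) follows from (3.7) and (3.9). ∎

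The last lemma converts a vertical error proportional to the local mass into a horizontal error.

**Lemma 3.3.** *Let $\kappa\ge1$, and let $(a_k)_{k\in\mathbb Z}$ and $(a_k')_{k\in\mathbb Z}$ be nondecreasing sequences in $[0,1]$ with*
$$|a_k-a_k'|\le\kappa(a_{k+10}-a_{k-10})+D_k,\qquad D_k\ge0.$$
*Put $K=30+\lceil40\kappa\log(20\kappa n)\rceil$. There is a probability vector $(\pi_j)_{10\le j\le K}$, depending only on $\kappa$ and $n$, such that for all $k$*
$$a_k-a'_{k+K}\le\sum_j\pi_jD_{k+j}+\frac1n,\qquad a'_{k-K}-a_k\le\sum_j\pi_jD_{k-j}+\frac1n.$$

*Proof.* Fix $k$, and put $\delta=a_k-a'_{k+K}$ and $c_j=a_{k+j}-a_k\in[0,1]$ for $j\ge0$. For $10\le j\le K$,
$$c_j+\delta\le a_{k+j}-a'_{k+j}\le\kappa(c_{j+10}-c_{j-10})+D_{k+j}.\tag{3.10}$$
Let $z=e^{-1/(40\kappa)}$, so that $z^{-10}-z^{10}\le1/\kappa$. Shifting indices gives
$$\sum_{j=10}^Kz^j(c_{j+10}-c_{j-10})\le\frac1\kappa\sum_{j=20}^{K-10}z^jc_j+20z^{K-20}.$$
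Multiply (3.10) by $z^j$ and sum. The terms in $c_j$ on the right are absorbed by those on the left, and
$$\delta\sum_{j=10}^Kz^j\le\sum_{j=10}^Kz^jD_{k+j}+20\kappa z^{K-20}.$$
Take $\pi_j$ proportional to $z^j$. The first assertion follows because $\sum_jz^j\ge z^{10}$ and $20\kappa z^{K-30}\le1/n$. For the second, apply the first to $1-a_{-k}$ and $1-a'_{-k}$. ∎

*Proof of Theorem 2.1.* Apply Lemma 3.2 at each of the at most $\Lambda$ dyadic values $w\in[1/n,1]$, with the same $B_i,B_i'$. For $i\in\mathcal I$ and a law $\mu$ on $[0,1]$, put
$$\Gamma_{iw}(\mu)=w\sum_{0\le k<1/w}\big(|\tilde F_{ik}-\mu\Phi_k|-9\Lambda M_{ik}\big)_+^2,$$
all quantities on the right being those for $w$. Let $\hat\mu_i$ minimize $\sum_w\Gamma_{iw}(\mu)/\rho(w)$. As in Lemma 3.1, the criterion is continuous on a compact metric space, so a measurable minimizer exists. Comparing $\hat\mu_i$ with $\mu_i$ and using (3.5) and (3.6), we find that for each $w$
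$$E\frac1N\sum_{i\in\mathcal I}\{\Gamma_{iw}(\mu_i)+\Gamma_{iw}(\hat\mu_i)\}\le C\Lambda^4\rho(w).$$

Fix $w$ and write $\hat F_{ik}=\hat\mu_i\Phi_k$. The triangle inequality, (3.4) and (3.6) give, for all $k\in\mathbb Z$,
$$|F_{ik}-\hat F_{ik}|\le54\Lambda(F_{i,k+10}-F_{i,k-10})+D_{ik},\qquad E\frac wN\sum_{i\in\mathcal I,\,k}D_{ik}^2\le C\Lambda^4\rho(w),$$
with $D_{ik}=0$ unless $0\le k<1/w$. Apply Lemma 3.3 with $\kappa=54\Lambda$, and put $s=(K+3)w\le Cw(\log n)^2$.

Let $F_i$ and $\hat F_i$ be the distribution functions of $\mu_i$ and $\hat\mu_i$. For $(k-1)w\le y<kw$,
$$F_i(y)-\hat F_i(y+s)\le F_{ik}-\hat F_{i,k+K},\qquad\hat F_i(y-s)-F_i(y)\le\hat F_{i,k-2-K}-F_{i,k-2}.$$
The integrand in (2.3) vanishes outside $[0,1)$. Lemma 3.3 and Jensen's inequality thus give $L_s(\hat F_i,F_i)\le Cw\sum_kD_{ik}^2+Cn^{-2}$. Consequently, for every choice of $x_1,\ldots,x_N$,
$$E\frac1N\sum_{i\in\mathcal I}L_s(\hat F_i,F_i)\le C\Lambda^4\rho(w).\tag{3.11}$$

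We now return to the random design. To estimate $F(\cdot\mid x)$, insert $x$ among $X_1,\ldots,X_n$ at a uniformly random position $I$. Set $B_I=B_I'=0$, draw the other Bernoulli variables as before, and let $\hat F(\cdot\mid x)=\hat F_I$. No response at position $I$ is needed.

When $x$ is drawn from $G$, the $N$ design points are independent and identically distributed, and they are independent of $I$. The risk of this estimator is therefore the conditional expectation of $L_s(\hat F_I,F_I)$ given $B_I=B_I'=0$, in the experiment in which all the Bernoulli variables are random. The conditioning event has probability $1/4$ and implies $I\in\mathcal I$. Hence the risk is at most four times the bound in (3.11).

For general $w\in[1/n,1]$, use the dyadic value in $[w,2w)$ and note that $\rho(w)$ and $L_s$ are nonincreasing in $w$ and $s$. ∎

*Proof of Theorem 2.2.* Fix $x$, suppress it from the notation, and put $\Delta(p)=|\hat\xi(p)-\xi(p)|$. The conditions
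$$\xi(p)\le y<\hat\xi(p)-s\qquad\text{and}\qquad\hat F(y+s)<p\le F(y)$$
describe the same set of pairs $(p,y)$. Compute its area in both ways, do likewise for errors of the opposite sign, and use the Cauchy–Schwarz inequality. This gives
$$\int_0^1(\Delta-s)_+\,dp\le L_s(\hat F,F)^{1/2}.\tag{3.12}$$
Under (2.1), $F(y)-p\ge c_0(y-\xi(p))$ on the same set. Integrating this inequality over the set, and arguing symmetrically for the opposite sign, gives
$$c_0\int_0^1(\Delta-s)_+^2\,dp\le L_s(\hat F,F).\tag{3.13}$$

The covering bound of Alon, Ben-David, Cesa-Bianchi, and Haussler [1] implies that
$$H_n(w)\le C\{1+V(w/8)\}\log^2(2n/w).\tag{3.14}$$
Under (2.5), it follows that
$$\rho(w)\le Cn^{-1/2}(\log n)^2(1+w^{1-b/2}),\qquad1/n\le w\le1.\tag{3.15}$$

Let $w_0=n^{-1/(2+b)}$, $w_j=2^jw_0$ and $s_j=C_1w_j(\log n)^2$. Since $\Delta\le1$, considering the $j$ for which $2s_j\le\Delta<4s_j$ shows that
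$$\Delta^q\le(2s_0)^q+2\sum_{j\ge0:\,w_j\le1}(4s_j)^{q-1}(\Delta-s_j)_+.$$
The sum has $O(\log n)$ terms. By (2.4), (3.12), (3.15) and Jensen's inequality,
$$r_q(\hat\xi)^q\le C(\log n)^{2q+2}\Big\{w_0^q+n^{-1/4}\max_{w_0\le w\le1}\big(w^{q-1}+w^{q-(2+b)/4}\big)\Big\}.$$
Each power of $w$ is largest at an endpoint, and $n^{-1/4}=w_0^{(2+b)/4}$. The expression in braces is therefore at most $2w_0^q+2n^{-1/4}$, which proves (2.7).

Under (2.1), inequalities (2.4) and (3.13) give
$$r_2(\hat\xi)^2\le2s_0^2+C(\log n)^4\rho(w_0)\le C(\log n)^6(w_0^2+n^{-1/2}).$$
Since $r_q\le r_2$ for $q\le2$, this proves (2.8).

For (2.9) it suffices to bound $R^+_{n,1}$ from below. Associate with $h\in\mathcal H$ the following population. With probability $1/2$, $\eta$ is a constant, uniformly distributed on $[0,1]$. Otherwise $\eta=(h+U)/2$, where $U$ has the symmetric triangular density on $[0,1]$. By (2.6), $\eta\in\mathcal H$.

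The conditional density is at least $1/2$ on $[0,1]$, so (2.1) holds. It is also a Lipschitz function of $h(x)$. The Kullback–Leibler divergence between the conditional laws for $h$ and $h'$ is thus at most $C(h(x)-h'(x))^2$. Comparing conditional means gives
$$\int_0^1|\xi_h(p\mid x)-\xi_{h'}(p\mid x)|\,dp\ge\tfrac14|h(x)-h'(x)|.\tag{3.16}$$

Let $G$ be uniform on $D=V(\varepsilon)$ points shattered at scale $\varepsilon$. By the Varshamov–Gilbert bound [19, Lemma 2.9], for $D\ge8$ there are at least $2^{D/8}$ sign vectors at mutual Hamming distance at least $D/8$. The corresponding members of $\mathcal H$ are at mutual $L_1(G)$ distance at least $\varepsilon/4$. Draw $h$ uniformly from them.

Given $X_1,\ldots,X_n$, compare the law of the responses with the uniform mixture of the laws indexed by a $w_0$-net of $\mathcal H$ at those points. This bounds the mutual information between $h$ and the data by
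$$H_n(w_0)+Cnw_0^2\le Cn^{b/(2+b)}(\log n)^2.$$
Take $\varepsilon=c\,w_0(\log n)^{-2/b}$. For small $c$ and large $n$, the information is at most half of $(D/8)\log2$, by (2.6). Fano's inequality and (3.16) then give $R^+_{n,1}\ge c'\varepsilon$. ∎

*Proof of Theorem 2.3.* A member of $\mathcal A_d$ is determined by its values at the $d+1$ vertices. Hence $H_n(w)\le(d+1)\log(1+1/w)$ and $\rho(w)\le C(d/n)^{1/2}$. The upper bounds follow from (2.4) with $w=1/n$, together with (3.12), (3.13) and $\Delta^q\le\Delta$.

For the lower bounds we construct populations whose responses lie on a lattice. Put $n'=n/d$ and $P=\max\{3,\lceil n'^{\,1/(2d-2)}\rceil\}$. Let $k$ be the least positive integer with $P^{2k}\ge n'$, and set
$$K=P^k,\qquad Q=kP^2,\qquad T=\lfloor d/(k+1)\rfloor,\qquad\alpha=k^{-1/2}.$$
Then
$$k\le\min(d-1,\,C\log n),\qquad\sqrt{n'}\le K\le P\sqrt{n'},\qquad T\ge\frac d{4k},\qquad Q\le9k\,n'^{\,1/(d-1)}.\tag{3.17}$$

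Take $T$ disjoint groups of $k+1$ coordinates. To generate $X$, choose a group $t$ and a vector $j\in\{0,\ldots,P-1\}^k$ uniformly. Give group $t$ the coordinates
$$\Big(\frac12,\frac{j_1}{2kP},\ldots,\frac{j_k}{2kP}\Big),$$
and set all other coordinates to zero.

The populations are indexed by signs $\tau_{tu}$, where $t\le T$ and $u\in\{0,\ldots,P-1\}^k$. With probability $1/2$, $\eta$ is a constant, uniformly distributed on $\{0,1,\ldots,2Q-1\}/(2Q)$. Otherwise $\eta$ is linear. Its coefficients in group $t$ are $(v/Q,u_1/P,\ldots,u_k/P)$, where, independently for each group, $(v,u)$ has probability
$$\frac{1+\alpha\tau_{tu}\cos(2\pi v/P)}{QK},\qquad v=0,\ldots,Q-1.$$
Any remaining coefficients are zero. Thus $\eta\in\mathcal A_d$. The variable $Z=2QY$ is always an integer in $[0,2Q)$, and it equals $v+u\cdot j$ in the linear case.

Given $X$, each of the $2Q$ values of $Z$ has probability at least $1/(4Q)$. Reversing one sign $\tau_{tu}$ changes at most $Q$ of these probabilities, each by at most $\alpha/(QK)$, and does so only when $X$ lies in group $t$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, we see that the divergence between the two laws of the sample is at most
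$$\frac{4n\alpha^2}{TK^2}\le16.\tag{3.18}$$

Let $\tau$ be uniformly distributed, and let $\tau'$ be a conditionally independent draw from its posterior distribution. The two error probabilities of any test between laws at divergence at most $16$ have sum at least $e^{-16}/2$ [19, Lemma 2.6]. Since $\tau'$ is a randomized function of the data, conditioning on the other coordinates of $\tau$ gives
$$\Pr(\tau_{tu}\ne\tau'_{tu})\ge e^{-16}/4.\tag{3.19}$$

Because $P\ge3$ and $P$ divides $Q$, at the design point $x$ determined by $(t,j)$ we have
$$\varphi_\tau(x):=E_\tau\big(e^{2\pi iZ/P}\mid X=x\big)=\frac\alpha{4K}\sum_u\tau_{tu}e^{2\pi iu\cdot j/P}.$$
Let $W=|\varphi_\tau(X)-\varphi_{\tau'}(X)|$, with $X$ a new draw from $G$. Orthogonality in $j$ and (3.19) give $EW^2\ge c\alpha^2/K$. Each of $\tau,\tau'$ is uniformly distributed, so $EW^4\le C\alpha^4/K^2$. By Hölder's inequality,
$$EW\ge(EW^2)^{3/2}(EW^4)^{-1/2}\ge c\alpha K^{-1/2}.$$

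As a function of $Y$, $e^{2\pi iZ/P}$ has Lipschitz constant $4\pi Q/P$. Hence
$$\int_0^1|\xi_\tau(p\mid X)-\xi_{\tau'}(p\mid X)|\,dp\ge\frac{PW}{4\pi Q}.$$
The integrand is either zero or at least $1/(2Q)$. Using (3.17), we obtain
$$E\int_0^1|\xi_\tau(p\mid X)-\xi_{\tau'}(p\mid X)|^q\,dp\ge c(2Q)^{-q}\alpha PK^{-1/2}\ge c(2Q)^{-q}\alpha\,n'^{\,-1/4}.$$
For any estimator $\hat\xi$, the pairs $(\hat\xi,\tau)$ and $(\hat\xi,\tau')$ have the same law. Minkowski's inequality therefore bounds the left side by $(2R_{n,q})^q$. Taking $q$th roots and using (3.17) again proves the lower bound in (2.10).

For $R^+_{n,q}$, mix each population in equal parts with constants that are uniform on $[0,1]$. Then (2.1) holds, (3.18) remains valid, and $\varphi_\tau$ is halved. The argument for $q=1$ does not use the lattice and is otherwise unchanged. It remains to note that $R^+_{n,q}\ge R^+_{n,1}$. ∎

*Proof of Corollary 2.1.* Both classes are convex and contain the constants. The lower bound just proved uses only constants in $[0,1]$ and linear functions with coefficients in $[0,1]$. Multiplying all these functions by a positive number multiplies the bound by that number.

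In part (i), the unit vectors with $l^{-1/b}\ge\varepsilon$ are shattered at scale $\varepsilon\le1/2$. On the other hand, the class lies within $\varepsilon/2$ of a linear space of dimension at most $1+(2/\varepsilon)^b$, and a linear space cannot shatter more points than its dimension. Thus $V(\varepsilon)\asymp\varepsilon^{-b}$, and Theorem 2.2 applies. For the second term of the lower bound, use the construction for Theorem 2.3 with $d=\lceil\log n\rceil$, multiplied by $d^{-1/b}$.

In part (ii), $V(\varepsilon)\asymp\varepsilon^{-d/m}$. The upper estimate follows from the classical uniform entropy bound $O(\varepsilon^{-d/m})$ for Hölder balls, and the lower estimate from disjoint bumps of height $\varepsilon$. Theorem 2.2 therefore applies with $b=d/m$. The second term of the lower bound follows from the construction for Theorem 2.3, multiplied by a small constant depending only on $d$ and $m$. ∎
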